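# Multiplication and division by a constant in two layers of threshold neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layers of threshold neurons can add $n$-bit numbers, and hence multiply by 3, with $O(n)$ neurons. We ask which other constants can be handled so cheaply, and in particular whether the adder can be run backwards. Weights are arbitrary reals, and inputs may feed both layers. For a fixed real $\alpha>0$ and an $n$-bit input $X$, the number $\lfloor\alpha X\rfloor$ can be computed with $O(n)$ neurons if and only if $\alpha$ is a dyadic rational. Division by 3 needs $\Omega(n^{3/2}/\log n)$ neurons. Multiplication by an integer below $2^n$ with $w$ digit changes needs $\Omega(n\sqrt w/\log w)$. Both lower bounds hold even if each output bit may be wrong with probability $1/20$. With that error allowed, they are attained up to the logarithm. For exact multiplication our upper bound is only $O(nw)$. For $n\ge k^4$ XORs with $k$ inputs in common, we show that the exact cost is $\sqrt k$ neurons per output, up to logarithmic factors.

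## 1 Introduction

Gupta and Poonacha [1] add two $n$-bit numbers in two layers with $O(n)$ threshold neurons. They extend the design to $k$ operands with $O(kn)$ neurons, and name division as the next problem. Their adder computes $3X=X+2X$. Is there an equally small two-layer network for $X/3$? More generally, how many neurons does a given constant cost? We find that, up to a logarithmic factor and with a small error allowed, the cost per output bit is the square root of the number of digit changes in the constant.

We use the model of architecture A3 in [1]. Write $[P]$ for the indicator of $P$. The hidden neurons $h=(h_1,\dots,h_m)$ are threshold functions of the inputs. Output $j$ is $g_j=[p_j\ge0]$, where $p_j$ is an affine function of the inputs and of $h$. All weights are arbitrary reals. The *size* counts hidden and output neurons.

A *random network* is a distribution over networks of one size. It *approximates* a function if, on a uniformly random input, each output bit is wrong with probability at most $1/20$. An exact network is a special case. Table 1 lists our bounds.

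| Function | Error per bit | Lower bound | Upper bound |
|---|---|---|---|
| $cX$, where $c<2^n$ has $w$ digit changes | $1/20$ | $\Omega(n\sqrt w/\log w)$ | $O(n\sqrt w)$ |
| the same | none | $\Omega(n\sqrt w/\log w)$ | $O(nw)$ |
| $\lfloor X/3\rfloor$ | $1/20$ | $\Omega(n^{3/2}/\log n)$ | $O(n^{3/2})$ |
| the same | none | $\Omega(n^{3/2}/\log n)$ | $O(n^2)$ |
| $y_1\oplus\dots\oplus y_k\oplus x_j$ for $j=1,\dots,n$, with $n\ge k^4$ | none | $\Omega(n\sqrt k/\log k)$ | $O(n\sqrt{k\log k})$ |

Table 1: Size of two-layer networks.

Iterated addition has two-layer networks of polynomial size even with small weights [2]. The closest lower bound is that of Kane and Williams [3], who show that Andreev's function needs $\Omega(n^{3/2}/\log^3n)$ neurons. Larger bounds are known for a function in $\mathsf E^{\mathsf{NP}}$ [4], and for inner product when the output neuron is a plain sum [5]. These results concern a single output bit. In our problems every single bit has an $O(n)$-neuron network, so a superlinear bound must limit how far the outputs can share neurons. We know of no earlier superlinear bound on the number of neurons for multiplication or division by a constant.

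The approach is to perturb the input slightly. Few hidden neurons change, yet their changes determine the direction in which every output can move. Those directions carry $\Omega(n)$ bits of information. We use the noise theorem of Peres [6], which was applied to threshold circuits in [7]. Differences between neighbouring inputs were used for a single parity in [8].

In §2, we give two architectures for multiplication by a constant. In §3, we give an exact architecture for XORs with common inputs. In §4, we prove the lower bounds. In §5, we state what remains open.

## 2 Development of the architectures

Let $X=\sum_{i=0}^{n-1}x_i2^i$ and let $\alpha>0$ be real. Write $\{u\}$ for the fractional part of $u$, and $\|u\|$ for its distance to the nearest integer. For $r\in\mathbb Z$, binary digit $r$ of $u$ is $[\{u/2^{r+1}\}\ge\frac12]$. Put $t_r=\{\alpha/2^{r+1}\}$. Then digit $j$ of $\alpha X$ is

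$$s_j=[u_j\ge\tfrac12],\qquad u_j=\Big\{\sum_{i=0}^{n-1}x_i\,t_{j-i}\Big\}.\tag{1}$$

We say that $\alpha$ has a *change* at $r$ if its digits $r$ and $r-1$ differ. This happens exactly when $\frac14\le t_r<\frac34$. Thus a positive integer has twice as many changes as runs of ones. Let $w_j$ be the number of changes at positions $j-n<r\le j$.

We have $t_{r-1}=\{2t_r\}$. If there is no change at $r$, then $2\|t_r\|=\|t_{r-1}\|$. If there is one, then $2\|t_r\|\le1$. In both cases $2\|t_r\|\le\|t_{r-1}\|+[\text{change at }r]$. Summing over $j-n<r\le j$ and cancelling, we get

$$\sum_{i=0}^{n-1}\|t_{j-i}\|\le w_j+\tfrac12.\tag{2}$$

### 2.1 Architecture 1 (M1)

Choose weights $\tau_i\in\{t_{j-i},\,t_{j-i}-1\}$ and put $U=\sum_i\tau_ix_i$, so that $\{U\}=u_j$. Whenever $a\le U<b+1$, for integers $a\le b$, we have

$$s_j=\Big[\,U-a-\sum_{v=a+1}^{b}[U\ge v]\ \ge\ \tfrac12\,\Big].\tag{3}$$

This is a two-layer network with $b-a$ hidden neurons. M1 takes $|\tau_i|=\|t_{j-i}\|$, $a=\lfloor\min U\rfloor$ and $b=\lfloor\max U\rfloor$. It is the carry construction of [1], combined with signed digits in the manner of Booth [9].

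### 2.2 Architecture 2 (M2)

M1 provides a neuron for every possible value of the carry. M2 provides neurons only for the likely values, as [3] does for parity. To make this work on every input, we choose the weights at random. Independently for each $i$, take $\tau_i=t_{j-i}-1$ with probability $t_{j-i}$, and $\tau_i=t_{j-i}$ otherwise. Then use (3) with $a=-R$ and $b=R$, where $R$ is chosen below.

**Theorem 1** *Let $\alpha>0$ and $0<\varepsilon\le\frac12$.*

*(a) The digit $s_j$ is computed exactly with at most $w_j+1$ hidden neurons.*

*(b) There is a random network with $O\big(\sqrt{(w_j+1)\log(1/\varepsilon)}\big)$ hidden neurons which, on each fixed input, computes $s_j$ with probability at least $1-\varepsilon$.*

**Proof**

(a): In M1, (2) gives $\max U-\min U\le w_j+\frac12$. Hence $b-a\le w_j+1$.

(b): Put $V=w_j+1$ and $\lambda=\ln(2/\varepsilon)$. If $\lambda\ge V$, then (a) suffices. Otherwise use M2 with $R=\lceil2\sqrt{V\lambda}\,\rceil$. Each $\tau_i$ has mean zero, absolute value at most 1, and variance $t_{j-i}(1-t_{j-i})\le\|t_{j-i}\|$. By (2), for any fixed input, $U$ has variance at most $V$. Since $2\sqrt{V\lambda}\le2V$, Bernstein's inequality gives

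$$\Pr[\,|U|>R\,]\le2\exp\Big(-\frac{4V\lambda}{2V+4V/3}\Big)\le\varepsilon.$$

When $|U|\le R$, (3) is correct. ∎

## 3 Extension to XORs with common inputs

One might expect the square-root saving of M2 to depend on allowing errors. We now show that it can survive in an exact network, provided the outputs share neurons.

In this section bits take the values $\pm1$. The inputs are $y_1,\dots,y_k$ and $x_1,\dots,x_n$, and the required outputs are

$$z_j=\chi\,x_j\quad(1\le j\le n),\qquad\chi=y_1y_2\cdots y_k.\tag{4}$$

One such output alone needs $\Omega(k/\log k)$ hidden neurons. This is [10, Corollary D.2], which rests on the hypercube slicing bound of Wang and Zhang.

Architecture M3 computes a cheap copy of each output, which is occasionally erased. It repairs the erasures from a few exact sums of outputs. The repair must be linear, because it is carried out by the weights of the output layer. We use line-incidence matrices like those of [11].

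**Theorem 2** *For $k\ge4$ and $n\ge k^4$, the outputs (4) are computed exactly by a two-layer network with $O(n\sqrt{k\log k})$ hidden neurons.*

**Proof**

Take a prime $q$ with $k\le q\le2k$. It is enough to handle $q^4$ outputs with $O(q^4\sqrt{k\log k})$ neurons, since $\lceil n/q^4\rceil$ such networks have at most $17n$ outputs in all. Spare inputs are fixed to 1.

For an affine form $L$ we have $[L=v]=[L\ge v]+[L\le v]-1$. So a function of $L$ that is nonzero at only $r$ of the values of $L$ is an affine combination of $2r$ hidden neurons.

- **STEP 1: Cheap copies.** Choose independent uniform vectors $\sigma_j\in\{\pm1\}^k$. Put $L_j=\langle\sigma_j,y\rangle$ and $T=\sqrt{2k\ln(8q^4)}$. Call $j$ *erased* if $|L_j|>T$.

  For fixed $y$, Hoeffding's inequality bounds the probability of this by $1/(4q^4)$. Hence $k$ or more indices are erased with probability at most $\binom{q^4}{k}(4q^4)^{-k}\le4^{-k}$. There are only $2^k$ vectors $y$. We may therefore fix the $\sigma_j$ so that every $y$ erases fewer than $k$ indices.

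  Let $\tilde z_j=0$ if $j$ is erased, and $\tilde z_j=z_j$ otherwise. The form $3L_j+x_j$ determines $L_j$ and $x_j$, and $L_j$ determines $\chi$. So $\tilde z_j$ is a function of this form, and it is nonzero at $O(T)$ values. All the copies together cost $O(q^4\sqrt{k\log k})$ neurons.

- **STEP 2: Exact sums.** Let $Q$ be a set of $q$ indices and put $X_Q=\sum_{j\in Q}x_j$. Let $Y$ be the number of $-1$'s in $y$, which is an affine form. Then

$$\sum_{j\in Q}z_j=(-1)^YX_Q=\tfrac12(-1)^{Y+2X_Q}(Y+2X_Q)-\tfrac12(-1)^YY.\tag{5}$$

  Each term on the right is a function of one form with $O(k)$ values. So the whole sum costs $O(k)$ neurons.

- **STEP 3: Repair.** Index the outputs by pairs of points of the plane $\mathbb F_q^2$. Choose $\kappa=\lceil\sqrt k\,\rceil$ parallel classes of lines. Put

$$G=\frac1\kappa\sum_\Lambda\mathbf 1_\Lambda\mathbf 1_\Lambda^{\mathsf T},\qquad K=(I-G)\otimes(I-G),$$

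  where $\Lambda$ runs over the $\kappa q$ chosen lines. The diagonal entries of $G$ are 1, and the others are 0 or $1/\kappa$. Hence every entry of $K$ has absolute value at most $1/k$.

  Since $I-K=G\otimes I+(I-G)\otimes G$, each entry of $(I-K)z$ is a linear combination of sums (5) over sets $\Lambda\times\{P\}$ and $\{P\}\times\Lambda$, with $P$ a point. There are $2\kappa q^3$ such sets, costing $O(q^4\sqrt k)$ neurons in all.

  Let the output neurons take the signs of the entries of

$$(I-K)z+K\tilde z=z-K(z-\tilde z).$$

  The vector $z-\tilde z$ has fewer than $k$ nonzero entries, each equal to $\pm1$. So every entry of $K(z-\tilde z)$ has absolute value less than 1, and all the signs are correct. ∎

## 4 On optimality of M2 and M3

Logarithms and entropies are to base 2. We need three facts.

**Noise theorem** (Peres [6]) *Let $x$ be uniform on the cube, and obtain $x'$ by flipping each bit independently with probability $\rho\le\frac12$. Then every threshold function takes different values at $x$ and $x'$ with probability at most $2\sqrt\rho$.*

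Next, a $\{-1,0,1\}$-valued random variable that is nonzero with probability at most $\theta\le1$ has entropy at most

$$\eta(\theta)=\theta\log(2e/\theta).\tag{6}$$

This follows by bounding the binary entropy by $\theta\log(e/\theta)$ and allowing one bit for the sign. The function $\eta$ is increasing on $(0,1]$.

**Lemma 1** *Fix a network, and for inputs $x,x'$ put $Z=(x'-x,\ h(x')-h(x))$. For every output $j$, the value of $Z$ singles out one of $(0,1)$ and $(1,0)$ that the pair $(g_j(x),g_j(x'))$ cannot equal.*

**Proof** Since $p_j$ is affine in the inputs and in $h$, the difference $p_j(x')-p_j(x)$ is a function of $Z$. If it is nonnegative, then $(1,0)$ is impossible. Otherwise $(0,1)$ is impossible. ∎

We begin with M3, where the argument is shortest.

**Theorem 3** *For $k\ge4$, every two-layer network computing (4) exactly has $\Omega(n\sqrt k/\log k)$ hidden neurons.*

**Proof**

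Take $x$ and $y$ uniform, and obtain $y'$ by flipping each bit of $y$ independently with probability $1/k$. Put $\Delta=h(x,y')-h(x,y)$. The noise theorem, applied for each fixed $x$, and (6) give $H(\Delta)\le m\,\eta(2/\sqrt k)$.

The parity $\chi$ changes with probability $\frac12(1-(1-2/k)^k)>0.4$. When it does, every output changes. By Lemma 1, $(y,y',\Delta)$ then determines the direction of every change, and hence determines $x$. As $x$ is independent of $(y,y')$, we get $H(\Delta)\ge H(\Delta\mid y,y')\ge0.4n$. ∎

We now prove the main result.

**Theorem 4** *There are absolute constants $\gamma>0$ and $w_0$ with the following property. Let $\alpha$ be an odd positive integer or a real number in $[\frac12,1)$. Let $J\subseteq\{0,\dots,n-1\}$ be an interval of at least $n/3$ positions, and suppose that $w_j\ge w\ge w_0$ for all $j\in J$. Then every random two-layer network approximating the digits $s_j$, $j\in J$, of $\alpha X$ has at least $\gamma n\sqrt w/\log w$ hidden neurons.*

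**Proof**

Choose $N=\lfloor|J|/7\rfloor$ disjoint blocks of seven consecutive positions in $J$, and let $J^*$ be the set of their top positions. By averaging, we can fix one network whose error probabilities $e_j$ have mean at most $1/20$ over $j\in J^*$.

Let $x$ be uniform, and obtain $x'$ by flipping each bit independently with probability $\rho=3/w$. Then $x'$ is also uniform. The coordinates of $d=x'-x$ are independent, and each takes the values $1$ and $-1$ with probability $\rho/2$ apiece. Let $Z$ be as in Lemma 1. Below, $u_j$ and $s_j$ refer to the input $x$.

- **STEP 1: $Z$ has small entropy.** Subadditivity, the noise theorem and (6) give

$$H(Z)\le n\,\eta(3/w)+m\,\eta\big(2\sqrt{3/w}\big).\tag{7}$$

- **STEP 2: $Z$ names an arc that $u_j$ tends to avoid.** By (1), passing from $x$ to $x'$ rotates $u_j$ on the circle $\mathbb R/\mathbb Z$ by

$$\delta_j=\sum_id_i\,t_{j-i},$$

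  which is a function of $Z$. The values of $u_j$ for which the true digit goes from 0 to 1 form an arc of length $\|\delta_j\|$. So do those for which it goes from 1 to 0.

  By Lemma 1, $Z$ rules out one of these two transitions for the network. Let $A_j$ be the corresponding arc. If $u_j\in A_j$, then output $j$ is wrong at $x$ or at $x'$. Hence

$$\Pr[u_j\in A_j]\le2e_j.\tag{8}$$

  The arc is long on average. By independence and symmetry of the $d_i$,

$$\mathbb E\cos2\pi\delta_j=\prod_{i=0}^{n-1}\big(1-\rho+\rho\cos2\pi t_{j-i}\big).$$

  Every factor lies in $[0,1]$. At a change the cosine is nonpositive, so at least $w$ factors are at most $1-\rho$. The product is therefore at most $e^{-3}$. Since $1-\cos2\pi\delta\le2\pi\|\delta\|$, we get

$$\mathbb E\|\delta_j\|\ge\frac{1-e^{-3}}{2\pi}>0.15.\tag{9}$$

- **STEP 3: $Z$ has large entropy.** For $j\in J^*$, the block $B_j=(s_j,\dots,s_{j-6})$ tells which of 128 equal arcs contains $u_j$. Those arcs that lie inside $A_j$ have total length at least $\|\delta_j\|-1/64$. Let $D_j$ be the total variation distance between the law of $B_j$ given $Z$ and the uniform law. Then

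$$\Pr[u_j\in A_j\mid Z]\ge\|\delta_j\|-\tfrac1{64}-D_j.$$

  By (8) and (9), the mean of $\mathbb ED_j$ over $J^*$ is at least $0.15-\frac1{64}-0.1>\frac1{30}$. Pinsker's inequality and convexity now give

$$\sum_{j\in J^*}\big(7-H(B_j\mid Z)\big)\ge2\sum_{j\in J^*}(\mathbb ED_j)^2\ge\frac N{450}.$$

  The blocks are disjoint, so the string $S=(s_0,\dots,s_{n-1})$ satisfies $H(S\mid Z)\le n-N/450$.

  If $\alpha$ is odd, then $S$ represents $\alpha X\bmod2^n$, which is a bijection. If $\frac12\le\alpha<1$, then $S$ represents $\lfloor\alpha X\rfloor$, which takes each value at most twice. In both cases $H(S)\ge n-1$. Therefore

$$H(Z)\ge H(S)-H(S\mid Z)\ge\frac N{450}-1.\tag{10}$$

We have $N\ge n/21-1$ and $n\ge w\ge w_0$. If $w_0$ is large enough, the right side of (10) is at least $10^{-4}n$, while the first term of (7) is at most half of that. Hence $m\,\eta(2\sqrt{3/w})\ge\frac12\cdot10^{-4}n$. The theorem follows from (6). ∎

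**Corollary 1** *Let $1\le c<2^n$ be an integer with $w$ changes. The least size of a random two-layer network approximating the $2n$ digits of $cX$ is $\Omega(n\sqrt w/\log w)$ and $O(n\sqrt w)$. The least size of an exact one is $\Omega(n\sqrt w/\log w)$ and $O(nw)$. The implied constants are absolute.*

**Proof**

The upper bounds follow from Theorem 1, since $w_j\le w$. If $w<2w_0$, the $2n$ output neurons already give the lower bound, so assume $w\ge2w_0$. Removing a power of two from $c$ only shifts the product. We may therefore take $c$ odd, with $\ell\le n$ digits. Its changes lie in $[0,\ell]$.

Case (i): At least $w/2$ changes lie in $[0,\ell/2]$. Take $\alpha=c$ and $J=\{j:n/2\le j<n\}$.

Case (ii): At least $w/2$ changes lie in $[\ell/2,\ell]$. Take $\alpha=c/2^\ell$ and $J=\{j:0\le j<n/2\}$. Then $\alpha$ has at least $w/2$ changes in $[-n/2,0]$, and digit $j$ of $\alpha X$ is digit $j+\ell$ of $cX$.

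In both cases $w_j\ge w/2$ throughout $J$, and Theorem 4 applies. ∎

**Corollary 2** *Fix a real $\alpha>0$, and consider two-layer networks for the digits of $\lfloor\alpha X\rfloor$ as $n\to\infty$.*

*(a) If $\alpha$ is a dyadic rational, there are exact networks of size $O(n)$. Otherwise even approximating networks have size $\omega(n)$.*

*(b) If $\alpha$ is rational but not dyadic, for example $\alpha=\frac13$, the least size of an approximating network is $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2})$.*

**Proof**

There are $n+O(1)$ output digits. A dyadic rational has finitely many changes, and $w_j\le n$ for every $\alpha$. So Theorem 1 gives both upper bounds.

Suppose $\alpha$ is not dyadic, and write $\alpha=2^f\beta$ with $f\in\mathbb Z$ and $\frac12\le\beta<1$. For large $n$, the digits of $\beta X$ in $J=\{j:|f|\le j<n/2\}$ are among the outputs, and $|J|\ge n/3$. Apply Theorem 4 to $\beta$, taking for $w$ its number of changes in $[-n/2,0]$. The expansion of $\beta$ is not eventually constant, so $w\to\infty$. If $\beta$ is rational, the expansion is eventually periodic, so $w=\Omega(n)$. ∎

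Finally, the adder cannot be run backwards at linear cost even modulo $2^n$. The permutation $X\mapsto3X\bmod2^n$ needs only $O(n)$ neurons. Its inverse is multiplication modulo $2^n$ by $(\cdots10101011)_2$. Theorem 4, with $J$ as in Case (i), shows that the inverse needs $\Omega(n^{3/2}/\log n)$ neurons.

## 5 Conclusions

We have determined which fixed constants admit $O(n)$-neuron multipliers in two layers: they are exactly the dyadic rationals. When each output bit may be wrong with probability $1/20$, we have also found the cost of every integer constant below $2^n$, and of every fixed rational constant, to within a logarithmic factor.

Two gaps remain. We do not know whether the logarithm in Theorem 4 can be removed. We have also not found the exact cost of division by 3, which lies between $\Omega(n^{3/2}/\log n)$ and $O(n^2)$. Theorem 2 shows that this cannot be settled by a general rule that adds up the costs of distinct output bits. The sharing in M3 relies on identity (5), and we know no counterpart of (5) for the digits of a quotient.
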